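# AN OPTIMAL SECANT UPDATE FOR A MOVING HESSIAN, AND A SPEED LIMIT FOR FOLLOWING QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A secant method saves work by assembling its approximate Hessian from measurements made at different points. Polak's method [11] measures one column per iteration, in cyclic order, by a difference of two gradients. Its R-order is at least $\tau_n$, the positive root of $t^{n+1}-t^n-1=0$. The analysis rests on a bound [11, Lemma 21] for the distance between the current Hessian and a matrix whose columns have $n$ different ages. That bound gives a small relative error only when the Hessian moves little compared with its smallest eigenvalue.

Later work chose the measurements differently. Byrd, Schnabel and Shultz [3] combined finite differences along conjugate directions with the BFGS formula. Gower and Richtárik [4] and Lin, Ye and Zhang [6] drew random directions from a factor of the current approximation. For a fixed matrix, [6] shows that an expected trace error then contracts by $1-1/n$ per update. The direction that is best for a single BFGS update, regardless of the cost of finding it, is studied in [14]. Vladu [12] bounded the total number of corrections needed by a preconditioner whose target moves slowly in a relative Frobenius norm. For moving minimizers, Madden, Becker and Dall'Anese [7] showed that, in infinite dimension, the best first-order tracking error is proportional to the square root of the condition number.

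We ask how well a moving Hessian, and the minimizer that goes with it, can be followed with one measurement per round when nothing is assumed about conditioning. Let the $n\times n$ matrices $H_i$ be positive definite, with $e^{-\delta}H_i\le H_{i+1}\le e^{\delta}H_i$. Round $i$ supplies one exact product $H_iu$.

For the Hessian, the answer among deterministic rules is exact. If Polak's cyclic column replacement is applied to a square root of the approximation $B_i$, then
$$e^{-(n-1)\delta}H_i\le B_i\le e^{(n-1)\delta}H_i\qquad (i\ge n)$$
for every $\delta$ and every starting matrix. We bound each of the $n$ relative eigenvalue errors, and show that no deterministic rule can improve any one of these bounds. In contrast, directions fixed in advance, such as the coordinate directions of [11], are in the worst case no better than making no measurements.

For the minimizer we treat quadratic functions whose linear terms are observed, with $\delta\le1$ known. If the minimizer moves by at most one unit per round in the norm of the current Hessian, the least worst-case error in that norm is
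$$\min\{e^{n\delta},\ (e^{n\delta}/\delta)^{1/2}\},$$
up to absolute constants and fixed powers of $1+n\delta$. A deterministic gradient-secant method gives the upper bound, and the lower bound also covers randomized methods.

The number $\tau_n$ then reappears as a speed limit. Let both Hessian and minimizer move by $\gamma\log\tau_n$ per round, with $\gamma$ fixed. As $n\to\infty$, the least error tends to zero if $\gamma<1$ and to infinity if $\gamma>1$.

The update itself is a factored conjugate direction BFGS update of the kind considered in [3]. To our knowledge, its exact error bound, its optimality and the law for the minimizer are new.

## 2. The Secant Update

Throughout, $n\ge2$, positive definite matrices are symmetric, and $\|z\|_A=\langle z,Az\rangle^{1/2}$. For positive definite $A,B$, let $\sigma_1(A,B)\ge\dots\ge\sigma_n(A,B)$ be the numbers $|\log\lambda|$, where $\lambda$ runs over the eigenvalues of $A^{-1}B$. Then $d=\sigma_1$ is Thompson's metric. It is invariant under linear changes of variables, and

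**1.** $\quad d(A,B)\le\delta\iff e^{-\delta}A\le B\le e^{\delta}A.$

Let $H_1,H_2,\dots$ be positive definite, with $d(H_i,H_{i+1})\le\delta_i$. In round $i$, a *rule* chooses $u_i$ on the basis of earlier answers, receives $H_iu_i$, and returns a positive definite matrix $B_i$.

**2. Algorithm:**

*Data:* a nonsingular $n\times n$ matrix $Y$, and the unit coordinate vectors $e_1,\dots,e_n$.

*Step 0:* Set $i=1$.

*Step 1:* Take $j\in\{1,\dots,n\}$ with $j\equiv i \pmod n$, and set $u_i=Y^{-T}e_j$.

*Step 2:* Obtain $H_iu_i$. Rescale $u_i$ so that $\|u_i\|_{H_i}=1$, and set $y_i=H_iu_i$.

*Step 3:* Overwrite column $j$ of $Y$ with $y_i$ and set $B_i=YY^T$. Increase $i$ by one and return to step 1. ∎

The vector $u_i$ is orthogonal to the $n-1$ columns that are kept. In particular,

**3.** $\quad\langle u_i,y_i\rangle=1,\qquad \langle u_i,y_s\rangle=0\quad\text{for }\max\{1,i-n+1\}\le s<i.$

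Since $u_i$ is not orthogonal to the new column, $Y$ stays nonsingular. Its inverse can be maintained by a rank one correction, in $O(n^2)$ operations per round.

Consider any $n$ consecutive rounds, and relabel them $1,\dots,n$. Let
$$N_k=\{w:\langle y_s,w\rangle=0\text{ for }1\le s\le k\},$$
a subspace of codimension $k$. For positive definite $A$, define the positive semidefinite matrix $S_k(A)$ by
$$\langle z,S_k(A)z\rangle=\min_{w\in N_k}\|z-w\|_A^2 .$$
This is a shorted operator in the sense of [1]. The map $S_k$ is monotone and positively homogeneous. Moreover, $S_k(A)\le A$, $S_0(A)=0$ and $S_n(A)=A$.

**4. Lemma:** Let $1\le j\le k\le n$ and $D=\delta_j+\dots+\delta_{k-1}$. Then

**5.** $\quad\displaystyle e^{-D}S_k(H_k)\ \le\ S_{j-1}(H_j)+\sum_{s=j}^k y_sy_s^T\ \le\ e^{D}S_k(H_k).$

*Proof:* By (3), $N_{k-1}=N_k\oplus\operatorname{span}\{u_k\}$. The two summands are $H_k$-orthogonal, because $H_ku_k=y_k$. Pythagoras' theorem in the norm $\|\cdot\|_{H_k}$ gives

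**6.** $\quad S_k(H_k)=S_{k-1}(H_k)+y_ky_k^T.$

This proves (5) for $k=j$. Suppose that (5) holds for some $k<n$. By (1), monotonicity and homogeneity, its middle term lies between $e^{-D-\delta_k}S_k(H_{k+1})$ and $e^{D+\delta_k}S_k(H_{k+1})$. These inequalities persist when $y_{k+1}y_{k+1}^T$ is added both to the middle term and to $S_k(H_{k+1})$. Now (6) yields (5) for $k+1$. ∎

**7. Theorem:** For all $i\ge n$ and $1\le j\le n$, algorithm (2) satisfies
$$\sigma_j(H_i,B_i)\le\sum_{s=i-n+j}^{i-1}\delta_s .$$
In particular, $d(H_i,B_i)\le(n-1)\delta$ when every $\delta_s=\delta$.

*Proof:* Relabel the last $n$ rounds as above, and let $C$ be the middle term of (5) with $k=n$. Then $e^{-D}H_n\le C\le e^DH_n$. The matrix
$$B_n-C=\sum_{s<j}y_sy_s^T-S_{j-1}(H_j)$$
annihilates $N_{j-1}$, so its rank is at most $j-1$.

Suppose that $H_n^{-1}B_n$ has $a$ eigenvalues above $e^D$ and $a'$ below $e^{-D}$. Then $B_n-C$ is positive definite on a subspace of dimension $a$, and negative definite on one of dimension $a'$. Hence $a+a'\le j-1$, which means that $\sigma_j\le D$. ∎

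Gradient differences are covered by the theorem, since they are exact products with averaged Hessians. To illustrate this, let $f$ be standard self-concordant with positive definite Hessian. Write $\|h\|_z=\|h\|_{\nabla^2f(z)}$ and $\omega(r)=-2\log(1-r)$. By [9, Theorem 5.1.7],
$$d(\nabla^2f(z),\nabla^2f(z+h))\le\omega(\|h\|_z)\qquad\text{if }\|h\|_z<1 .$$
We obtain an affine invariant counterpart of [11, Lemma 21].

**8. Corollary:** For such an $f$, run algorithm (2) with the differences $\nabla f(z_s+h_s)-\nabla f(z_s)$, where $h_s$ is a positive multiple of $u_s$. If the arguments of $\omega$ below are less than one, then for $i\ge n$,
$$d(\nabla^2f(z_i),B_i)\le\sum_{s=i-n+1}^{i-1}\omega(\|z_{s+1}-z_s\|_{z_s})+2\sum_{s=i-n+1}^{i}\omega(\|h_s\|_{z_s}).$$

*Proof:* Take $H_s=\int_0^1\nabla^2f(z_s+th_s)\,dt$. By (1), $d(H_s,\nabla^2f(z_s))\le\omega(\|h_s\|_{z_s})$. Apply theorem (7) and the triangle inequality. ∎

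We next show that theorem (7) cannot be improved.

**9. Theorem:** Fix a deterministic rule, numbers $\delta_s\ge0$, a round $i\ge n$ and an index $j$. There is a sequence with $H_1=I$ and $d(H_s,H_{s+1})\le\delta_s$ on which
$$\sigma_j(H_i,B_i)\ge D:=\sum_{s=i-n+j}^{i-1}\delta_s .$$

*Proof:* Assume that $D>0$, and run the rule on the constant sequence $I$. Choose a $j$-dimensional subspace orthogonal to the $n-j$ vectors $u_{i-n+j+1},\dots,u_i$. Let $q_1,\dots,q_j$ be an orthonormal basis of this subspace in which the restriction of the form $B_i$ is diagonal. Put $J=\sum_k\pm q_kq_k^T$, with the minus sign exactly when $\langle q_k,B_iq_k\rangle\ge1$.

Set $H_s=I$ for $s\le i-n+j$, and $H_{s+1}=H_s\exp(\delta_sJ)$ for $s\ge i-n+j$. The first $i$ answers are unchanged, so the rule returns the same $B_i$. We have $B_i\ge e^DH_i$ on the span of the vectors with a minus sign, and $B_i\le e^{-D}H_i$ on the span of the others. The Courant–Fischer theorem completes the proof. ∎

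Ignoring all measurements and returning $H_1$ gives an error of at most $(i-1)\delta$. Without adaptive directions, nothing better can be guaranteed.

**10. Theorem:** Let nonzero vectors $u_1,\dots,u_i$ be fixed in advance. Let $B_i$ be any positive definite function of $H_1$ and of the products $H_su_s$, $s\le i$. Then the supremum of $d(H_i,B_i)$, over sequences with $d(H_s,H_{s+1})\le\delta$, is at least $(i-1)\delta$.

*Proof:* Choose orthonormal coordinates in which every $u_s$ has a nonzero first entry, and rescale so that $u_s=(1,w_s)$. The $(n-1)\times n$ matrix $P_s=[-w_s,\ I]$ annihilates $u_s$. For $0<\delta'<\delta$ and $\eta>0$, put
$$H_s^\pm=\operatorname{diag}(1,\eta I)+\eta\,(e^{\pm(s-1)\delta'}-1)P_s^TP_s .$$
The two sequences have the same first term and give the same products. With $T=\operatorname{diag}(1,\eta^{-1/2}I)$,
$$TH_s^\pm T\to\operatorname{diag}(1,e^{\pm(s-1)\delta'}I)\qquad\text{as }\eta\to0 .$$
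For small $\eta$, both sequences are therefore positive definite and obey the bound $\delta$. Also $d(H_i^+,H_i^-)\to2(i-1)\delta'$. The common answer $B_i$ is at distance at least $\frac12d(H_i^+,H_i^-)$ from one of them. Let $\eta\to0$ and then $\delta'\to\delta$. ∎

## 3. The Gradient-Secant Method

We now turn to the problems

**11.** $\quad\min\{f_i(z)=\tfrac12\langle z,H_iz\rangle-\langle b_i,z\rangle\mid z\in\mathbb R^n\},\qquad i=1,2,\dots,$

whose solutions are $x_i=H_i^{-1}b_i$.

**12. Assumptions:** The $H_i$ are positive definite and, for a known $\delta\in(0,1]$, (a) $d(H_{i-1},H_i)\le\delta$, and (b) $\|x_i-x_{i-1}\|_{H_i}\le1$. ∎

By scaling, a bound $\rho$ in (b) multiplies all the errors below by $\rho$. The assumptions imply that, for every $z$ and $s\le i$,

**13.** $\quad\|z-x_i\|_{H_i}\le e^{(i-s)\delta/2}\big(\|z-x_s\|_{H_s}+i-s\big).$

In round $i$, a *method* first announces a point $z_i$. It then receives $b_i$ and one product $H_iu$ of its choice. Equivalently, it evaluates $\nabla f_i$ at the origin and at one other point. Methods may be randomized, and we take them to be defined on all positive definite sequences. The least worst-case error is

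**14.** $\quad\displaystyle\mathcal E(n,\delta)=\inf_{\text{methods}}\ \limsup_{i\to\infty}\ \sup\ \big(\mathbb E\|z_i-x_i\|_{H_i}^2\big)^{1/2},$

where the supremum is over sequences, fixed in advance, that satisfy (12). We write
$$\Gamma=e^{n\delta},\qquad \nu=1+n\delta,\qquad \Phi=\min\{\Gamma,(\Gamma/\delta)^{1/2}\}.$$
The constants $c,C>0$, and those implied by $O(\cdot)$, are absolute.

A *secant round* spends its product on one pass of algorithm (2). Suppose that the last $n$ secant rounds were $s_1<\dots<s_n$, and denote their vectors by $u_j,y_j$. The current matrix is $B=\sum_jy_jy_j^T$. The current *secant point* $\bar z$ is the solution of

**15.** $\quad\langle y_j,\bar z\rangle=\langle u_j,b_{s_j}\rangle,\qquad j=1,\dots,n.$

**16. Algorithm:**

*Data:* a nonsingular $Y$, $\ r=\lceil n\delta\rceil+1$, $\ m=\min\{\lfloor1/(r\delta)\rfloor,\lceil30\Gamma\rceil\}$, $\ a_k=k/2$, $\ A_k=k(k+1)/4$. The point announced in each round is the current value of $z$.

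*Step 0:* Set $z=0$. If $m=0$, make every round a secant round, and set $z=\bar z$ after each round from the $n$th on. Otherwise go to step 1.

*Step 1:* Perform $(r-1)m$ secant rounds. Repeat this step if fewer than $n$ have been performed in all.

*Step 2:* Let $s$ be the round just completed, and set $G=e^2\Gamma B$. If $m=\lceil30\Gamma\rceil$ and this is not the first visit to step 2, set $p_0=v_0=z$. Otherwise set $p_0=v_0=\bar z$.

*Step 3:* For $k=1,\dots,m$, use round $s+k$ to compute
$$q_k=\frac{A_{k-1}p_{k-1}+a_kv_{k-1}}{A_k},\qquad v_k=v_{k-1}-a_kG^{-1}\nabla f_{s+k}(q_k),\qquad p_k=\frac{A_{k-1}p_{k-1}+a_kv_k}{A_k}.$$

*Step 4:* Set $z=p_m$ and return to step 1. ∎

Each round takes $O(n^2)$ operations. Step 3 is Nesterov's accelerated method [9] in the metric $G$. Restarted acceleration was used for tracking in [7], with the function held fixed between restarts.

The next lemma splits the error of $\bar z$ according to age. Recent displacements of the minimizer are best controlled in the norm of the Hessian, and old ones in the norm of $B$.

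**17. Lemma:** Suppose that (12) holds, $s=s_n$ and $s-s_1\le\ell$. Then $d(H_s,B)\le\ell\delta$, and
$$x_s-\bar z=\sum_{k=0}^{s-s_1-1}\pi_k,\qquad\text{where}\quad \|\pi_k\|_{H_s}\le e^{k\delta/2},\quad\|\pi_k\|_B\le e^{(\ell-k)\delta/2}.$$

*Proof:* The first claim is theorem (7), applied to the matrices of the secant rounds.

Given $k$, put $t=s-k$ and $v=x_t-x_{t-1}$. Define $\pi_k$ by requiring $\langle y_j,\pi_k\rangle=\langle y_j,v\rangle$ if $s_j<t$, and $\langle y_j,\pi_k\rangle=0$ otherwise. By symmetry of $H_{s_j}$, the right side of (15) equals $\langle y_j,x_{s_j}\rangle$. Hence, for every $j$,
$$\Big\langle y_j,\sum_k\pi_k\Big\rangle=\langle y_j,x_s-x_{s_j}\rangle=\langle y_j,x_s-\bar z\rangle ,$$
which proves the decomposition.

Inequality (5), started at the first of the $n$ secant rounds, and (12a) give
$$\|\pi_k\|_B^2=\sum_{s_j<t}\langle y_j,v\rangle^2\le e^{(t-s_1)\delta}\|v\|_{H_t}^2\le e^{(\ell-k)\delta}.$$

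Finally, $I-u_jy_j^T$ is an $H_{s_j}$-orthogonal projection. By (3), it sets the inner product with $y_j$ to zero and preserves those with $y_1,\dots,y_{j-1}$. Thus $\pi_k$ results from applying to $v$, in chronological order, the projections with $s_j\ge t$. None of them increases the norm belonging to its own round. Each of the $k$ changes of norm from $H_t$ to $H_s$ costs a factor of at most $e^{\delta/2}$. ∎

**18. Lemma:** Suppose that (12) holds and that $H_{s+k}\le G$ for $k=1,\dots,m$. Then for every $w\in\mathbb R^n$, step 3 produces
$$\|p_m-x_{s+m}\|_{H_{s+m}}\le e^{m\delta/2}\Big(\frac2m\|p_0-w\|_G+\|w-x_s\|_{H_s}+m\Big).$$

*Proof:* Let $\phi_k(z)=\frac12\|z-x_{s+k}\|_{H_{s+k}}^2$, and let $l\le\phi_k$ be its linearization at $q_k$. We have $A_k=A_{k-1}+a_k$, $a_k^2\le A_k$ and $p_k-q_k=(a_k/A_k)(v_k-v_{k-1})$. Also, $v_k$ minimizes $a_kl(v)+\frac12\|v-v_{k-1}\|_G^2$. Therefore
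$$\begin{aligned}A_k\phi_k(p_k)&\le A_{k-1}l(p_{k-1})+a_kl(v_k)+\tfrac12\|v_k-v_{k-1}\|_G^2\\&\le A_{k-1}\phi_k(p_{k-1})+a_k\phi_k(w)+\tfrac12\|v_{k-1}-w\|_G^2-\tfrac12\|v_k-w\|_G^2 .\end{aligned}$$
Put $\Psi_k=(2A_k\phi_k(p_k)+\|v_k-w\|_G^2)^{1/2}$ and $R=\|w-x_s\|_{H_s}$. By (12), (13) and the triangle inequality in $\mathbb R^2$,
$$\Psi_k^2\le\big(e^{\delta/2}\Psi_{k-1}+A_{k-1}^{1/2}\big)^2+a_ke^{k\delta}(R+k)^2 .$$
We claim that $\Psi_k\le e^{k\delta/2}\big(\Psi_0+A_k^{1/2}(R+k)\big)$. If this holds for $k-1$, the first bracket above is at most $e^{k\delta/2}\big(\Psi_0+A_{k-1}^{1/2}(R+k)\big)$. The triangle inequality in $\mathbb R^2$ then gives the claim for $k$. Take $k=m$ and divide by $A_m^{1/2}\ge m/2$. ∎

**19. Theorem:** There is an integer $i_0$, depending only on $n$ and $\delta$, such that under (12), algorithm (16) satisfies $\|z_i-x_i\|_{H_i}\le C\nu\Phi$ for all $i\ge i_0$.

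*Proof:* Note that $r\le2\nu$ and $\Gamma^{1/2}\le\Phi$. If $m=0$, then $1/\delta<r$. Lemma (17) and (13) then bound the error by $O(\Gamma^{1/2}/\delta)=O(r\Phi)$.

Let $m\ge1$, so that $rm\delta\le1$. Each block of $m$ gradient rounds is followed by $(r-1)m$ secant rounds. At step 2, therefore, at most $n/(r-1)\le1/\delta$ gradient rounds lie between $s_1$ and $s$. Lemma (17) applies with $\ell=n+1/\delta$, that is, with $e^{\ell\delta}=e\Gamma$. Consequently
$$H_{s+k}\le G\le e^3\Gamma^2H_s,\qquad k=1,\dots,m .$$
Let $\varepsilon$ denote the error $\|p_m-x_{s+m}\|_{H_{s+m}}$ at step 4. By (13), the errors in the following $rm$ rounds are at most $e^{1/2}(\varepsilon+rm)$. There are two cases.

(i) Suppose that $m=\lceil30\Gamma\rceil$. Then $\Gamma\le1/\delta$, so $\Phi=\Gamma$. By the two lemmas, the first value of $\varepsilon$ is bounded in terms of $n$ and $\delta$. Lemma (18) with $w=x_s$, together with (13), shows that consecutive values satisfy
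$$\varepsilon'\le\frac{2e^2\Gamma}{m}(\varepsilon+rm)+2m\le\tfrac12(\varepsilon+rm)+2m .$$
After a number of rounds depending only on $n$ and $\delta$, all errors are $O(rm)=O(r\Phi)$.

(ii) Suppose that $m<\lceil30\Gamma\rceil$. Then $1/(2r\delta)<m<30\Gamma$ and $p_0=\bar z$. Lemma (17) gives
$$\frac2m\|\pi_k\|_G\le\Lambda e^{-k\delta/2},\qquad\text{where }\ \Lambda=\frac{2e^{3/2}\Gamma}{m}\le18\,r\delta\Gamma .$$
In lemma (18), take $w=x_s-\sum\pi_k$, with the sum restricted to those $k$ for which $e^{k\delta}\le\Lambda$. Then $w-p_0$ is the sum of the remaining $\pi_k$, and
$$\varepsilon\le e^{1/2}\Big(\sum_{k\ge0}\min\{e^{k\delta/2},\Lambda e^{-k\delta/2}\}+m\Big)\le e^{1/2}\Big(\frac{6\Lambda^{1/2}}{\delta}+m\Big).$$
Here we summed two geometric series whose largest terms are at most $\Lambda^{1/2}$, and used $1-e^{-\delta/2}\ge\delta/3$.

All later errors are thus $O((r\Gamma/\delta)^{1/2}+1/\delta)$. Since $1/\delta<60r\Gamma$, this is both $O((r\Gamma/\delta)^{1/2})$ and $O(r\Gamma)$. Hence it is $O(r\Phi)$. ∎

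## 4. The Lower Bound

We use Wishart matrices, following Braverman, Hazan, Simchowitz and Woodworth [2]. The rectangular case of their conditioning argument appears, for example, in [13].

For $q\ge5$, let $\mathcal W_m$ be the law of $W=XX^T$, where $X$ is an $m\times(m+q)$ standard Gaussian matrix. This law is orthogonally invariant. We need three further facts, for $m\ge2$.

(a) For a fixed unit vector $v$, $\langle v,Wv\rangle$ is distributed as $\chi^2_{m+q}$, and $1/\langle v,W^{-1}v\rangle$ as $\chi^2_{q+1}$ [8, Section 3.2].

(b) The Schur complement of the first diagonal entry has law $\mathcal W_{m-1}$ and is independent of the first column [8, Theorem 3.2.10].

(c) $\mathbb E\|W\|^{1/2}\le2\sqrt{m+q}$ and $\mathbb E\|W^{-1}\|^{1/2}\le e\sqrt{m+q}/q$ [5, Propositions 10.1 and 10.2].

**20. Lemma:** Let $W\sim\mathcal W_n$, let $b$ be an independent standard Gaussian vector, and let $N=n-p>k$. Suppose that a deterministic procedure chooses $u_1,\dots,u_{p+k}$ in turn, sees $Wu_j$ after each choice, and sees $b$ only after the first $p$ products. Let $R_j$ be the squared $W$-distance from $W^{-1}b$ to the span of $u_1,\dots,u_j$, and put $\bar R=n/(q-1)$. Then
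$$\mathbb ER_0=\bar R,\qquad\mathbb ER_0^2\le4\bar R^2,\qquad \mathbb ER_{p+k}\ge\frac Nn\Big(1-\frac kN\Big)^{q-1}\bar R .$$

*Proof:* By (a), $R_0$ is the quotient of independent $\chi_n^2$ and $\chi_{q+1}^2$ variables. Its mean is $\bar R$, and its second moment is $n(n+2)/((q-1)(q-3))\le4\bar R^2$.

We may assume that the $u_j$ are orthonormal, since enlarging their span only decreases $R_j$. After $j$ products, write $W$ and $b$ in block form in an orthonormal basis beginning with $u_1,\dots,u_j$. The blocks $W_{11}$ and $W_{21}$ have been observed. Put
$$Z_j=W_{22}-W_{21}W_{11}^{-1}W_{12},\qquad c_j=b^{(2)}-W_{21}W_{11}^{-1}b^{(1)} .$$
Block elimination gives $R_j=\langle c_j,Z_j^{-1}c_j\rangle$.

The next product reveals exactly $Z_jv$, where the unit vector $v$ represents $u_{j+1}$. By (b), orthogonal invariance and induction, $Z_j$ has law $\mathcal W_m$ with $m=n-j$, conditionally on $b$ and the observations. Moreover,
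$$R_j-R_{j+1}=\langle c_j,v\rangle^2/\langle v,Z_jv\rangle .$$
By (a),
$$\mathbb ER_j=\frac{\mathbb E\|c_j\|^2}{q-1},\qquad \mathbb E(R_j-R_{j+1})\le\frac{\mathbb E\|c_j\|^2}{m+q-2}.$$
Bernoulli's inequality now gives
$$\mathbb ER_{j+1}\ge\frac{m-1}{m+q-2}\,\mathbb ER_j\ge\Big(\frac{m-1}{m}\Big)^{q-1}\mathbb ER_j .$$
Since $b$ is independent of the first $p$ observations, $\mathbb E\|c_p\|^2\ge N$. Multiply the inequalities for $j=p,\dots,p+k-1$. ∎

In what follows,
$$\theta=\nu^{-4},\qquad K=48/\theta^2,\qquad L=4eK^2=O(\nu^{16}).$$

**21. Lemma:** Suppose that integers $p,k\ge1$ and $5\le q\le n$ satisfy $N=n-p>k$ and

**22.** $\quad\displaystyle e^{p\delta}\ge\frac{Ln}q,\qquad\frac Nn\Big(1-\frac kN\Big)^{q-1}\ge\theta .$

Then $\mathcal E(n,\delta)\ge\frac1{10}\nu^{-6}\Sigma$, where $\Sigma=\sum_{j=0}^{k-1}e^{j\delta/2}$.

*Proof:* Draw $W$ and $b$ as in lemma (20). Let $\Omega$ be the event that
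$$R_0\le K\bar R,\qquad\|W\|^{1/2}\le2K\sqrt{n+q},\qquad\|W^{-1}\|^{1/2}\le eK\sqrt{n+q}/q .$$
By (c) and Markov's inequality, its complement has probability at most $3/K$. On $\Omega$, the spectrum of $W$ lies in a fixed interval whose endpoints have ratio at most $(Ln/q)^2$. By (22), there is a nonrandom $\mu>0$ such that, on $\Omega$, the spectrum of $\mu W$ lies in $[e^{-p\delta},e^{p\delta}]$.

Fix a round $i>p+k$ and put $s=i-p-k$. Up to round $s$, let the matrix be $I$ and the minimizer be $0$. For $j=1,\dots,p$, keep the minimizer at $0$ and set
$$H_{s+j}=\frac{\sinh((p-j)\delta)\,I+\sinh(j\delta)\,\mu W}{\sinh(p\delta)} .$$
Such paths are standard for Thompson's metric [10]. An eigenvalue of $H_{s+j}$ is a positive affine function of the corresponding eigenvalue of $\mu W$, and this function takes the values $e^{\pm j\delta}$ at $e^{\pm p\delta}$. The quotient of two such functions is monotone, so (12a) holds on $\Omega$.

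For $j=1,\dots,k$, set
$$H_{s+p+j}=e^{j\delta}\mu W,\qquad x_{s+p+j}=\xi_jW^{-1}b,\qquad\xi_j=(\mu K\bar R)^{-1/2}\sum_{t=1}^je^{-t\delta/2},$$
and keep the problem constant afterwards. Each displacement of the minimizer has squared length $R_0/(K\bar R)$ in the current norm. Thus (12) holds on $\Omega$.

Now fix a method and condition on its random choices. Every product it receives is a known combination of $u$ and $Wu$. The linear terms vanish through round $s+p$, and are known multiples of $b$ afterwards. The method announces $z_i$ after $p+k-1$ products involving $W$, so lemma (20) applies with $u_{p+k}=z_i$. We have
$$\|z_i-x_i\|_{H_i}^2\ge e^{k\delta}\mu\,\xi_k^2R_{p+k}=\frac{\Sigma^2R_{p+k}}{K\bar R}.$$
Since $R_{p+k}\le R_0$, the Cauchy–Schwarz inequality gives
$$\mathbb E[R_{p+k}1_\Omega]\ge\theta\bar R-2\bar R\sqrt{3/K}=\tfrac12\theta\bar R .$$
Averaging over the method's random choices, we find a sequence satisfying (12) on which the mean squared error in round $i$ is at least $\Sigma^2\theta^3/96$. This holds for every $i>p+k$. ∎

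**23. Theorem:** For all $n\ge2$ and $0<\delta\le1$,
$$c\,\nu^{-23}\,\Phi\ \le\ \mathcal E(n,\delta)\ \le\ C\,\nu\,\Phi .$$

*Proof:* The upper bound is theorem (19). Also $\mathcal E\ge1$, because with the matrix fixed at $I$, a minimizer resting at $0$ may move to either $e_1$ or $-e_1$ in round $i$. We may therefore assume that $\Gamma\ge12e^4\nu L$. In particular, $n\delta>5$.

Put $h=\lceil1/\delta\rceil$, so that $h\delta\le2$ and $h<n\le\nu h$.

(i) Suppose that $\Gamma\le e^4Ln$. Take
$$p=n-h,\qquad q=\lceil5e^4Ln/\Gamma\rceil,\qquad k=\lfloor h/q\rfloor .$$
Then $5\le q\le6e^4Ln/\Gamma\le h/2$ and $e^{p\delta}\ge\Gamma/e^2\ge Ln/q$. Since $N=h$,
$$\frac Nn\Big(1-\frac kN\Big)^{q-1}\ge\frac1\nu\Big(1-\frac1q\Big)^{q-1}\ge\frac1{e\nu}\ge\theta .$$
Thus lemma (21) applies, and
$$\Sigma\ge k\ge\frac h{2q}\ge\frac{\Gamma}{12e^4L\nu}\ge c\,\nu^{-17}\Phi .$$

(ii) Suppose that $\Gamma>e^4Ln$. Take
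$$q=5,\qquad p=\lceil\delta^{-1}\log(Ln)\rceil,\qquad k=n-p-h .$$
Then $e^{p\delta}\ge Ln$ and $e^{k\delta}\ge\Gamma/(e^3Ln)>e$. Also
$$\frac Nn\Big(1-\frac kN\Big)^4=\frac Nn\Big(\frac hN\Big)^4\ge\Big(\frac hn\Big)^4\ge\theta .$$
Lemma (21) applies again, and
$$\Sigma\ge\frac{e^{k\delta/2}-1}{\delta}\ge\frac{e^{k\delta/2}}{3\delta}\ge\frac13\Big(\frac{\Gamma/\delta}{e^3L\nu}\Big)^{1/2}\ge c\,\nu^{-17}\Phi .$$
In both cases the lemma gives the stated bound. ∎

**24. Corollary:** Fix $\gamma>0$ and let $\delta=\gamma\log\tau_n$. As $n\to\infty$,
$$\mathcal E(n,\delta)=n^{\min\{\gamma,\,(1+\gamma)/2\}+o(1)} .$$
If the bound in (12b) is $\delta$ instead of $1$, the least worst-case error tends to $0$ for $\gamma<1$ and to $\infty$ for $\gamma>1$.

*Proof:* The equation $\tau_n^n(\tau_n-1)=1$ gives $n\log\tau_n=(1+o(1))\log n$. Hence $\Gamma=n^{\gamma+o(1)}$, $\delta=n^{-1+o(1)}$ and $\nu=n^{o(1)}$. Apply theorem (23). For the second statement, the error is $\delta\,\mathcal E(n,\delta)$. ∎

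## Conclusion

Cyclic column replacement, applied to a square root of the approximate Hessian, is an exactly optimal deterministic way to follow a moving positive definite matrix. Combined with accelerated gradient steps, it follows the minimizer of a moving quadratic as well as any method with the same information, up to a fixed power of $1+n\delta$.

The two branches of $\Phi$ meet where $\delta e^{n\delta}=1$. With $t=e^\delta$, and with $t-1$ in place of the factor $\delta$, this is the equation defining $\tau_n$. Our bounds locate the transition only to a relative error $o(1)$ in $\delta$, and do not decide the case $\gamma=1$. We have not tried to reduce the exponent $23$. We also leave open the exact randomized counterpart of theorem (9) and the extension of theorem (23) to nonquadratic functions.
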